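# Melting of frozen-in fixed points in synchronous Hebbian networks: spurious recall and an exponentially small critical load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Little's model with self-interaction $J$ and initial overlap $0<m_0<J<1$ is frozen in the absence of noise and melts slowly at a small temperature $T$. We show, in the limit $T\to0$, that melting amplifies the crosstalk from the other patterns exponentially. Take a fixed odd number $p\ge3$ of patterns, $J\le 1/(2^p+1)$, and $N$ units with $T\ln N\to\lambda>0$. With high probability the network retrieves the cued pattern if $\lambda>4(J-m_0)$ and falls into a spurious mixture if $\lambda<4(J-m_0)$. In the generating functional equations at load $\alpha=O(T^2)$, the same threshold for $T\ln(1/\alpha)$ separates uniform accuracy of the signal-to-noise procedure of Metz and Theumann from an error of order one in the overlap. Where that procedure fails, we obtain the asymptotic lifetime of the frozen-in state in closed form. Its leading correction is proportional to $\sqrt\alpha$, and no truncation of the response function to subexponentially many steps reproduces it.

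## 1. Introduction

Little's model [1] is a Hebbian network whose units are all updated at once. The effect of a self-interaction $J$ on its retrieval properties has been studied since the work of Fontanari and Köberle [2]. In the absence of noise, a cue whose overlap with one pattern is $m_0>0$ does not evolve if $J>m_0$ [3]. It is a frozen-in fixed point.

Metz and Theumann [4] showed that such a state melts at a small temperature $T$. At load $\alpha=p/N=0$ they followed a recursion for a single overlap, which creeps upwards for a long time and then jumps to retrieval. For $\alpha>0$ the generating functional equations [5], solved by the method of Eissfeller and Opper [6], are too costly on this time scale. They therefore introduced an alternative procedure in which the response function is set to zero. They expected it to be reliable at small load, and proposed to extend it by retaining the dominant part of the response.

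These expectations have good precedents. Bollé, Busquets Blanco and Verbeiren [7] identified the signal-to-noise analysis as a short-memory approximation and explained its accuracy at small load when $J=0$. Mixture states exist as soon as there are three patterns [8, 9], but a randomly corrupted pattern is normally expected to avoid them [10]. Frozen-in states that melt into mixtures were found in [11], where sequential couplings feed the cue into the other patterns. Escapes driven by fluctuations of order $N^{-1/2}$, on times of order $\ln N$, were analysed in [12].

The purpose of this paper is to determine how far the single-overlap picture and the alternative procedure of [4] extend. Write $\Delta=J-m_0$. During the creep, the units that flip first are those favoured by the crosstalk, and each flip reinforces that crosstalk. Its initial size $\sqrt{p/N}$ can be multiplied by about $e^{2\Delta/T}$. This suggests a critical load $e^{-4\Delta/T}$. We prove that this exponent is sharp, as $T\to0$, in two settings.

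The first is a finite network with a fixed odd $p\ge3$ and $J\le1/(2^p+1)$. If $N=e^{\lambda/T}$ with $0<\lambda<4\Delta$, melting leads with high probability to a symmetric mixture of all the patterns. If $\lambda>4\Delta$, it leads to retrieval.

The second is the system of generating functional equations, with any $0<m_0<J<1$ and $\alpha=O(T^2)$. Below the critical load, on the exponential scale, the alternative procedure is accurate at all times. Above it, the procedure makes an error of order one in the overlap. So does every truncation that keeps the response over $o(\sqrt\alpha\,e^{2\Delta/T})$ steps.

The paper is organized as follows. Section 2 defines the model and the effective dynamics. Section 3 establishes the amplification of the crosstalk. Section 4 states and proves the two theorems, and Section 5 discusses them.

## 2. The model and the generating functional equations

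The network has $N$ units $\sigma_i=\pm1$ and stores $p$ patterns whose entries $\xi_i^\mu$ are independent uniform signs. The couplings are $J_{ij}=N^{-1}\sum_\mu\xi_i^\mu\xi_j^\mu$ for $i\ne j$, and $J_{ii}=J$ (called $J_0$ in [4]). Given the present state, the units are updated independently, with
$$\Pr[\sigma_i(t+1)=1]=g\Big(\sum_jJ_{ij}\sigma_j(t)\Big),\qquad g(h)=\frac1{1+e^{-2\beta h}},\qquad\beta=\frac1T. \tag{1}$$
The products $\xi_i^1\sigma_i(0)$ are independent signs of mean $m_0$, independent of the patterns. The overlaps are $m^\mu(t)=N^{-1}\sum_i\xi_i^\mu\sigma_i(t)$.

Throughout, $0<m_0<J<1$ are fixed and $T\to0$. The letter $c$ denotes positive constants, and all estimates are uniform in time. *Exponentially small* means $O(e^{-c\beta})$, and *w.h.p.* means with probability tending to one.

The zero-load recursion of [4] is
$$\bar m_{t+1}=\bar m_t+W(\bar m_t),\qquad W(m)=(1-m)g(m-J)-(1+m)g(-m-J), \tag{2}$$
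with $\bar m_0=m_0$. On $[m_0/2,(1+J)/2]$ the second term of $W$ is exponentially smaller than the first, and $|W'|\le(2+o(1))\beta W$. The orbit increases until the first time $n$ at which $\bar m_n\ge J$. Then $\bar m_{n+1}\ge(1+J)/2-o(1)$, and $1-\bar m_t$ is exponentially small for $t\ge n+2$. Since $\sum_{s<n-1}W(\bar m_s)<\Delta$, Gronwall's inequality gives, for $t<n$,
$$X_t\le X+(2+o(1))\beta\sum_{s<t}W(\bar m_s)X_s\quad\Longrightarrow\quad X_t\le Xe^{2\beta\Delta+o(\beta)}. \tag{3}$$

**Fixed $p$.** We use the standard sublattice description [5]. Multiply $\sigma_i$ and every $\xi_i^\mu$ by $\xi_i^1$. Unit $i$ then belongs to the sublattice $x=(\xi_i^\mu)_\mu\in\{1\}\times\{\pm1\}^{p-1}$. Let $N\pi_x$ be the size of this sublattice and $Nz_x$ the number of its units in state $-1$. The overlap vector is $\mathbf m=\sum_x(\pi_x-2z_x)x$, and the local field is $x\cdot\mathbf m+J'\sigma_i$ with $J'=J-p/N$. Thus $z$ is a Markov chain,
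$$z(t+1)-z(t)=b(z(t))+M_{t+1}-M_t,$$
$$-2b_x=w_x=2z_x\,g(x\cdot\mathbf m-J')-2(\pi_x-z_x)\,g(-x\cdot\mathbf m-J'), \tag{4}$$
where $M$ is a martingale with $M_0=0$. Put
$$w=\sum_xw_x,\qquad H=\sum_\mu|m^\mu|,\qquad q=e^{2\beta(H-J)}.$$

Suppose that $m^1\ge m_0/2$, $\min_xz_x\ge c$ and $H\le J+T$. Downward flips then have probability $O(qe^{-2\beta m_0})$, and $w\asymp q$. The increments of $M$ have conditional variance $O(q/N)$. The second derivatives of $b$ are $O(\beta^2q)$, and its Jacobian is
$$B_{xx'}=2\beta w_x[1-g(x\cdot\mathbf m-J')]\,x\cdot x'+o(\beta w).$$
The matrix $2^{1-p}\,x\cdot x'$ is an orthogonal projection. Hence the $\ell^1$ and $\ell^2$ operator norms obey
$$\|B\|_1\le(2p+o(1))\beta w,\qquad \|B\|_2\le(2+o(1))\beta w\ \text{ if all }w_x=(2^{1-p}+o(1))w. \tag{5}$$

**Extensive load.** For $p=\alpha N$ and $N\to\infty$ the generating functional approach yields a single-site process [4, 5]. Our results at extensive load concern this process, whose derivation we take from those works. In the gauge $\xi^1=1$, the sign $\sigma_0$ has mean $m_0$ and is independent of a centred Gaussian process $\zeta$. Given $\zeta$ and the past, $\sigma_{t+1}=1$ with probability $g(h_t)$, where
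$$h_t=m_t+J\sigma_t+\alpha\sum_{s<t}R_{ts}\sigma_s+\zeta_t+\theta_t. \tag{6}$$
At $\theta=0$ one sets $m_t=\langle\sigma_t\rangle$, $C_{ts}=\langle\sigma_t\sigma_s\rangle$ and $G_{ts}=\partial\langle\sigma_t\rangle/\partial\theta_s$. The derivative is taken with $m$, $R$ and the law of $\zeta$ fixed. The equations are closed by
$$I+R=(I-\hat G)^{-1},\qquad\langle\zeta\zeta^{\mathsf T}\rangle=\alpha(I+R)C(I+R)^{\mathsf T},\qquad\hat G_{ts}=G_{ts}\mathbf 1_{t-s\le\ell}. \tag{7}$$
The memory length $\ell=\infty$ gives the exact equations, and $\ell=0$ gives the alternative procedure of [4].

If the rows of $R$ before row $t$ are nonnegative, a monotone coupling shows that $\langle\sigma_t\rangle$ increases with $\theta$. By induction, $G$ and $R$ are nonnegative. Define $A_t=\sum_s(I+R)_{ts}$ and $A'_t=\sum_s(I+R)_{ts}C_{s0}$, so that
$$A_t=1+\sum_s\hat G_{ts}A_s,\qquad A'_t=C_{t0}+\sum_s\hat G_{ts}A'_s. \tag{8}$$
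The retarded term in (6) is at most $\alpha A_t$ in absolute value. With $\|\cdot\|$ the $L^2$ norm of a random variable, (7) gives
$$\sqrt\alpha A'_t\le\|\zeta_t\|=\sqrt\alpha\,\Big\|\sum_s(I+R)_{ts}\sigma_s\Big\|\le\sqrt\alpha A_t. \tag{9}$$

Finally, let $\Pi$ be the orthogonal projection onto the span of the $\zeta_s$. Gaussian integration by parts gives $\Pi\sigma_t=\sum_sG_{ts}\zeta_s$. For $\ell=\infty$ it follows that
$$\zeta_t=\sqrt\alpha\,\omega_t+\Pi\sigma_t, \tag{10}$$
where $\omega=\alpha^{-1/2}(I-G)\zeta$ has covariance $C$. This is a form of the noise recursion of [7].

## 3. Amplification of the crosstalk

We begin with the finite network. In Lemmas 1 and 2, $p\ge3$ is fixed and odd, $J\le1/(2^p+1)$, and $T\ln N\to\lambda\in(0,4\Delta)$. Then
$$m_*=m_0+\lambda/4<J,\qquad y_\infty=2^{1-p}(1-m_*)>2J. \tag{11}$$
Reversing the signs of patterns if necessary, we take $m^\mu(0)\ge0$ for $\mu\ge2$. Write $a=(1,\dots,1)$ and $e_1=(1,0,\dots,0)$. We measure progress by the clock $\Lambda_t=\sum_{s<t}w(s)$ and put $y_t=(\Lambda_t-\lambda/4)_+$. Fix a small $\epsilon>0$, and let $t_2$ be the first time that $H\ge J-\epsilon$.

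The first lemma says that all sublattices melt together until the overlap reaches $m_*$. After that, only sublattice $a$ moves.

**Lemma 1.** *W.h.p. $t_2=o(e^{2\beta\Delta})$ and, for $t\le t_2$ and $\mu\ge2$,*
$$m^1=m_0+\Lambda_t+o(T),\qquad m^\mu=y_t+o(1),$$
$$z_x=2^{-p}(1-m_0-\Lambda_t+y_t)-\tfrac12y_t\mathbf 1_{x=a}+o(1).$$
*Moreover, for each fixed $\eta>0$, $\beta m^\mu=o(1)$ while $\Lambda_t\le\lambda/4-\eta$.*

*Proof.* Stop at $t_2$, or earlier if $m^1<m_0/2$ or some $z_x<J/2$. By (11), the asserted estimates exclude the earlier stop.

Put $d_*=N^{-1/2}T^{-1/8}$. By the central limit theorem, w.h.p. $N^{-1/2}T^{1/8}\le m^\mu(0)\le d_*$ for $\mu\ge2$, and $\pi_x$, $z_x(0)$ and $m^1(0)$ are within $d_*/2$ of their means. W.h.p. we also have
$$|M_t|\le N^{-1/2}T^{1/4}(1+\beta\Lambda_t). \tag{12}$$
Indeed, the variance accumulated while $\Lambda_t\le2^jT$ is $O(2^jT/N)$. Doob's inequality therefore bounds the failure probability by $\sum_{j\ge0}O(T^{1/2}2^{-j})$.

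This proves the estimate for $m^1$. It follows that $w\ge ce^{2\beta(\Lambda_t-\Delta)}$. Summing over clock intervals of length $T$ gives $t_2=O(Te^{2\beta\Delta}+\beta)$.

Fix $\mu\ge2$, and let $\tilde x$ be $x$ with coordinate $\mu$ reversed. Put
$$Y_t=m^\mu(0)+\sum_{s<t}\sum_xx_\mu w_x(s),\qquad\rho_t=\tanh2\beta Y_t.$$
While $Y_t$ stays below a small constant, we prove by induction that
$$Y_t\ge Y_0(1+\beta\Lambda_t/2),\qquad|z_x-z_{\tilde x}|\le d_*+3Y_t. \tag{13}$$
The first inequality and (12) give $|M_t|=o(Y_t)$, so $m^\mu=(1+o(1))Y_t$. Also $d_*=o(\rho_t)$ and $Y_t\le(Y_t+T)\rho_t$. Apply the identity
$$\frac{g(h+u)-g(h-u)}{g(h+u)+g(h-u)}=\frac{\sinh2\beta u}{\cosh2\beta u+e^{2\beta h}}$$
to both terms of (4), with $u=m^\mu$. In each case $e^{2\beta h}$ is exponentially small. For $x_\mu=1$ we obtain
$$w_x-w_{\tilde x}=[w_x+w_{\tilde x}+o(w)+O(Y_tw)]\rho_t.$$
Summing over these $x$ gives
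$$Y_{t+1}-Y_t=[1+o(1)+O(Y_t)]\,w\rho_t. \tag{14}$$
In particular $Y_{t+1}-Y_t\ge w\rho_t/2\ge\beta Y_0w/2$. The drift of $z_x-z_{\tilde x}$ is at most $w\rho_t\le2(Y_{t+1}-Y_t)$ in absolute value. Together with (12), these bounds give (13) at time $t+1$.

Now put $U_t=\frac T2\ln\sinh2\beta Y_t$. Then $U_0=-\lambda/4+o(1)$ and $Y_t=(U_t)_++O(T)$. The relative change of $Y_t$ in one step is $O(\beta w)=o(1)$, so (14) becomes $U_{t+1}-U_t=[1+o(1)+O(Y_t)]w$. Thus, while $y_t$ is below a small constant,
$$U_t=\Lambda_t-\lambda/4+o(1)+O(y_t^2).$$
This proves the claims about $m^\mu$ for $\Lambda_t\le\lambda/4$. In that range (13) shows that all $z_x$ agree up to $o(1)$.

When $y_t$ reaches a small fixed $\eta$, every $m^\mu$ exceeds $\eta/2$. While they all exceed $\eta/4$, the ratio $w_x/w$ is exponentially small for $x\ne a$. Each $Y_t$ then grows by $(1+o(1))w$ per step, so this condition persists, and the $z_x$ with $x\neq a$ change by $o(1)$ from then on. Since $\eta$ is arbitrary and $\sum_xz_x=(1-m^1)/2$, the lemma follows. ∎

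The outcome depends on how $H$ crosses $J$. If it lands within $O(T)$ of $J$, only part of sublattice $a$ flips in the next step. We show that this is unlikely, because thermal fluctuations have randomized the timing of the crossing.

**Lemma 2.** *Let $\epsilon$ be small enough and then $K$ large enough, both fixed. Let $t_3$ be the first time that $H\ge J-KT$. W.h.p. $t_3=o(e^{2\beta\Delta})$, $H(t_3)>J+KT$, and $z_x=2^{-p}(1-m_*)+o(1)$ for $x\ne a$ and $t_2\le t\le t_3+1$.*

*Proof. Step 1: reduction to a one-dimensional map.* Suppose that the $z_x$ with $x\ne a$ have the stated values and that $|a\cdot\mathbf m-J|\le2\epsilon$. Then
$$\mathbf m=m_*e_1+ya+o(1),\qquad y=y_\infty-2z_a,\qquad H=a\cdot\mathbf m.$$
We have $x\cdot\mathbf m\le H-2y+o(1)$ for $x\ne a$, and $-x\cdot\mathbf m\le H-2m_0$ for all $x$. So every flip other than an upward flip in $a$ has probability at most $e^{-c_1\beta}$, where $c_1\in(0,\lambda/3)$ does not depend on the small number $\epsilon$. Take $\epsilon<c_1/5$ and put $q_{\rm f}=e^{-2\beta\epsilon}$.

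By Hoeffding's inequality, w.h.p. all increments of $M$ during $e^{O(\beta)}$ steps are at most $N^{-1/3}$. In each step, therefore, $H+2pz_a$ changes by $O(e^{-c_1\beta})$, and $H$ increases by $2pz_ag(H-J)+O(e^{-c_1\beta})$. Induction from time $t_2$ gives $t_3-t_2=O(1/q_{\rm f})$ and $H(t_3)\le J+O(e^{-2K})\le J+2\epsilon$. It also gives the claim about $z_x$. It remains to exclude the event $\mathcal B=\{H(t_3)\le J+KT\}$.

Define
$$\psi(h)=h+(H_\infty-h)g(h-J),\qquad H_\infty=H(t_2)+2pz_a(t_2)>2J.$$
Follow the $\psi$-orbit of $H(t_2)$ until it first reaches $J-(K+1)T$. Since $0\le\psi'(h)\le1+2\beta(\psi(h)-h)$, an error is multiplied along this orbit by at most $e^{o(\beta)}/q_{\rm f}$, including a factor $O(\beta)$ for the last step. The errors committed add up to $O(e^{-c_1\beta}/q_{\rm f})$, because $\sum g(h-J)=O(1)$ along the orbit. So $H$ follows the orbit with exponentially small error.

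The same holds, with the same $\psi$, for any chain started at $z(t_2)+O(q_{\rm f})$ whose value of $H+2pz_a$ is $H_\infty+O(q_{\rm f}e^{-c\beta})$.

*Step 2: a shift by a fraction of a time step.* Since $\lambda<4\Delta$, we can choose $\gamma$ with $\lambda/2<\gamma<\min(\lambda,2\Delta)$. Put $q_{\rm i}=e^{-\gamma\beta}$ and $\nu=\lceil\sqrt N\rceil$. Both $\nu q_{\rm i}$ and $1/(Nq_{\rm i})$ are exponentially small. Let $t_1$ be the first time that $q\ge q_{\rm i}$.

Lemma 1 gives $H=m_0+\Lambda_t+(p-1)y_t+o(1)$. Hence $q_s\le e^{o(\beta)}q_t$ for $s\le t\le t_2$, and $\sum_{s<t_2}q_s=O(1)$. By Chernoff's bound, w.h.p. each step before $t_2$ changes $z$ by $O(\max(q_t,q_{\rm i}))$, and from $t_1$ onwards by $O(q_t)$. In particular $q_t=(1+o(1))q_{\rm i}$ in the window $t_1\le t<t_1+\nu$.

For fixed $\vartheta\in[0,1)$, define a chain $z'$ by multiplying all flip probabilities by $1+\vartheta/\nu$ in this window. Suspend the modification whenever its value of $q$ exceeds $3q_{\rm i}$. The relative entropy between the two path laws is $O(\nu\cdot Nq_{\rm i}/\nu^2)=o(1)$. By Pinsker's inequality, $\mathcal B$ has the same probability for both chains, up to $o(1)$.

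Couple the chains as follows. For each time, sublattice and direction of flip, use a common sequence of independent uniform variables. If a chain has $j$ candidate units with flip probability $r$, its number of flips is the number of the first $j$ variables that lie below $r$. For $t\ge t_1$ put
$$\vartheta_t=\vartheta\min\{1,(t-t_1)/\nu\},\qquad b_t=b(z(t)),\qquad E_t=z'(t)-z(t)-\vartheta_tb_t.$$
We claim that w.h.p.
$$|E_t|\le q_te^{-c\beta}\qquad(t_1\le t\le t_2). \tag{15}$$

Stop if $|E_t|>q_t$ or if an earlier estimate fails. With $\delta M$ and $\delta M'$ the martingale increments of the two chains,
$$E_{t+1}-E_t=(1+\vartheta_{t+1}-\vartheta_t)[b(z'(t))-b_t]-\vartheta_{t+1}[b_{t+1}-b_t]+\delta M'-\delta M.$$
Let $\chi_t$ be the indicator of the window. By Taylor's formula the right side equals
$$B_tE_t+O(\beta^2q_t^3+\chi_t\beta q_t^2/\nu)+[\delta M'-\delta M-\vartheta_{t+1}B_t\delta M].$$
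The bracket is a martingale increment. Under our coupling its conditional variance is $O(\beta q_t^2/N+\chi_tq_t/(N\nu))$. Up to the first time that $q$ exceeds $2^jq_{\rm i}$, these variances sum to $O(\beta2^jq_{\rm i}/N)$. Apply Doob's inequality with threshold $\beta^2(2^jq_{\rm i}/N)^{1/2}$ for each of the $O(\beta)$ relevant values of $j$. For $\Sigma_t=E_t-\sum_{t_1\le s<t}B_sE_s$ this gives, w.h.p.,
$$|\Sigma_t|\le e^{o(\beta)}\big(q_t^2+\sqrt{q_t/N}\big)\le q_te^{-c\beta}.$$

Let $P_{ts}=(I+B_{t-1})\cdots(I+B_{s+1})$. Use the second bound in (5) while $\Lambda\le\lambda/4-\eta$ and the first afterwards. Since $\eta$ is arbitrary, the formula for $H$ gives $\|P_{ts}\|\le e^{o(\beta)}q_t/q_s$. Now (15) follows from
$$E_t=\Sigma_t+\sum_{t_1\le s<t}P_{ts}B_s\Sigma_s,$$
and it excludes the stop caused by $|E_t|>q_t$.

*Step 3: at most two shifts are bad.* Fix $L$ and couple the $L$ chains with $\vartheta=j/L$, $0\le j<L$. By (15), Step 1 applies to all of them with the same $\psi$. Their values of $H$ at time $t_2$ are
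$$h^{(j)}=h^{(0)}+(j/L+o(1))\,[\psi(h^{(0)})-h^{(0)}].$$
If $\mathcal B$ occurs for chain $j$, then the first iterate of $h^{(j)}$ that reaches $J-(K+1)T$ is at most $J+(K+1)T$. Call such a starting point *bad*.

The map $\psi$ is increasing and all $h^{(j)}$ lie in $[h^{(0)},\psi(h^{(0)})]$. Their hitting times of $J-(K+1)T$ therefore take at most two values. Suppose that two of them, $h_0<h'_0$, are bad and have the same hitting time $r$. Denote their orbits by $h_s$ and $h'_s$, and put $\delta_s=h_{s+1}-h_s$.

On $h\le J-T$ the map $\psi$ is convex with $\psi'\ge1$. Hence $\psi'(h_s)\ge\delta_s/\delta_{s-1}$ for $1\le s<r$, and
$$2(K+1)T\ge h'_r-h_r\ge(h'_0-h_0)\prod_{s<r}\psi'(h_s)\ge\frac{\delta_{r-1}}{2L}.$$
So $\delta_{r-1}=O(T)$ and $h_{r-1}=J-O(T)$. But then $\delta_{r-1}=(H_\infty-h_{r-1})g(h_{r-1}-J)\ge c$, a contradiction.

Thus w.h.p. $\mathcal B$ occurs for at most two of the chains, and $\limsup\Pr(\mathcal B)\le2/L$. Since $L$ is arbitrary, the lemma follows. ∎

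We turn to the effective process. In Lemmas 3 and 4, $k=2\beta\sqrt\alpha$ is bounded, $T\ln(1/\alpha)\to\lambda\in[0,4\Delta)$, and again $m_*=m_0+\lambda/4$. Define
$$\tau_0=\frac{Te^{2\beta\Delta}}{2(1-m_0)},\qquad\Gamma(m)=\frac{1-m}{1-m_0}e^{2\beta(m-m_0)},\qquad u_t=k\Gamma(m_t),\qquad v_t=2\beta\|\zeta_t\|.$$
The product $k\tau_0$ is exponentially large. For $m_0\le m\le J-c$,
$$\Gamma'=(1+O(T))\,2\beta\Gamma,\qquad W=(1+O(e^{-c\beta}))\,\frac{T\Gamma}{2\tau_0}. \tag{16}$$
Fix $K>\sup k$, and let $t_K$ be the first time that $u_t\ge K$.

**Lemma 3.** *Let $\ell=\infty$ or $\ell=o(k\tau_0)$. For $t\le t_K$, with constants depending on $K$,*
$$m_{t+1}-m_t=W(m_t)\,[e^{v_t^2/2}+O(Tu_t^2)], \tag{17}$$
*and $m_{t_K}=m_*+o(1)$. Moreover $v_t=(1+o(1))u_t$ if $\ell=\infty$, whereas $v_t=(1+o(1))k$ if $\ell=o(k\tau_0)$.*

*Proof.* We use induction on $t$. Only the crude bounds $A_s\le2\Gamma(m_s)$ and $m_{s+1}-m_s\ge W(m_s)/2$, for $s<t$, enter the constants.

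Put $q_s=g(m_s-J)$. The equation $k\Gamma(m)=K$ has its root in $[m_0,J]$ at $m_*+o(1)$, so $q_s$ is exponentially small up to $t_K$. By (16), $\sum_{s<t}q_su_s=O(Tu_t)$. By (9), $v_s\le2u_s$, and $2\beta$ times the retarded term is at most $Tku_s$.

Compare the process with the Markov chain obtained by deleting the noise and the retarded term from (6), keeping the numbers $m_s$. Condition on $\zeta$ and on any initial segment of the path. The laws of the two continuations up to time $t$ differ in total variation by at most
$$\varepsilon_t(\zeta)=\sum_{s<t}q_s\big(e^{2\beta|\zeta_s|+Tku_s}-1\big),\qquad\|\varepsilon_t\|=O(Tu_t). \tag{18}$$

We have $G_{ts}=\langle g'(h_s)D_{ts}\rangle$. Here $D_{ts}$ is the change in the conditional mean of $\sigma_t$, given $\zeta$ and $\sigma_0,\dots,\sigma_{s+1}$, when $\sigma_{s+1}$ is changed from $-1$ to $1$. Within $4\varepsilon_t$ it equals its value for the Markov chain, which is
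$$2\prod_{s<r<t}[1-q_r-g(-m_r-J)]=2\,\frac{1-m_t}{1-m_s}\,[1+O(Tu_t+T^2)].$$
The last equality uses (17) at earlier times.

Also $g'(h_s)=2\beta r_s(1-r_s)$, where $r_s$ is the conditional flip probability. We have $\|r_s\|=O(q_s)$, and downward flips are exponentially rarer than upward ones, so $\langle r_s\rangle=(1+O(e^{-c\beta}))(m_{s+1}-m_s)/2$. With $d_s=2\beta(m_{s+1}-m_s)$, the Cauchy–Schwarz inequality gives
$$G_{ts}=d_s\,\frac{1-m_t}{1-m_s}\,[1+O(Tu_t+T^2)]. \tag{19}$$

By (16), $d_s=O(1/(k\tau_0))$. If $\ell=o(k\tau_0)$, the row sums of $\hat G$ are therefore $o(1)$. Then $A_t=1+o(1)$, and the equality in (9) gives $v_t=(1+o(1))k$.

Now let $\ell=\infty$, and consider $X_t=S_t+\sum_sG_{ts}X_s$ with a source $S\ge0$. Put $Z_t=\sum_{s<t}d_sX_s/(1-m_s)$. By (19), $X_t=S_t+(1-m_t)(1+\eta_t)Z_t$ with $\eta_t=O(Tu_t+T^2)$. Hence
$$Z_{s+1}=[1+(1+\eta_s)d_s]Z_s+d_sS_s/(1-m_s).$$
The $d_s$ are exponentially small and $\sum_sd_s|\eta_s|=O(T)$. Solving the recursion gives
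$$X_t=S_t+(1+O(T))\,\Gamma(m_t)\sum_{s<t}\frac{d_sS_s}{\Gamma(m_s)}.$$
For $S=1$ the sum is $(1+O(T))(1-1/\Gamma(m_t))$, so $A_t=(1+O(T))\Gamma(m_t)$. For
$$S_s=1-C_{s0}=O(m_s-m_0)=O(T\ln\Gamma(m_s))$$
we obtain $A_t-A'_t=O(T\Gamma(m_t))$. By (9), $v_t=(1+O(T))u_t$. In both cases $A_t\le2\Gamma(m_t)$.

It remains to prove (17) at time $t$. The retarded term changes the flip probabilities by a factor $1+O(Tu_t^2)$, since $k\le u_t$. By (18), the variable $\Pr(\sigma_t=-1\mid\zeta)$ has standard deviation $O(Tu_t)$, and its mean is $(1-m_t)/2$. With $V=2\beta\zeta_t$, the variable
$$g(m_t-J+\zeta_t)=\frac{q_te^V}{1+q_t(e^V-1)}$$
has mean $q_t[e^{v_t^2/2}+O(q_tv_t^2)]$ and standard deviation $O(q_tv_t)$. The covariance of the two variables is thus $O(q_tTu_t^2)$. Downward flips are treated in the same way. This proves (17) and completes the induction. ∎

After $t_K$ the noise is no longer a small perturbation. We use an energy inequality instead.

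**Lemma 4.** *Let $\ell=\infty$. There is $m_{**}\in(m_*,J)$, depending only on $m_0,J,\lambda$, with the following property. For every large fixed $K$ and all small enough $T$, we have $m_t\ge m_{**}-o(1)$ at some time $t\le t_K+c_2k\tau_0/K$. The constant $c_2$ is independent of $K$.*

*Proof.* Put $\tilde h_t=h_t-(J-\alpha)\sigma_t$. By (7) and (10),
$$\langle\tilde h_t\sigma_r\rangle=m_tm_r+\langle\zeta_t\,\Pi\sigma_r\rangle+\alpha[(I+R)C]_{tr}=m_tm_r+\langle\zeta_t\zeta_r\rangle.$$
By convexity, $Q_t=m_t^2+\|\zeta_t\|^2$ therefore satisfies $Q_{t+1}-Q_t\ge2\langle\tilde h_t(\sigma_{t+1}-\sigma_t)\rangle$.

Let $Y=-\sigma_t\tilde h_t$ and $\varphi_t=\Pr(\sigma_{t+1}\ne\sigma_t)=\langle g(Y-J+\alpha)\rangle$. Separating the values $Y<m_0/2$ and using $g(h)\le e^{2\beta h}$, we get
$$Q_{t+1}-Q_t\ge4\langle Y\,g(Y-J+\alpha)\rangle\ge2m_0\varphi_t-e^{-2\beta\Delta-\beta m_0}. \tag{20}$$

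Put $\Phi_t=\sum_{t_K\le s<t}\varphi_s$. Consider times $t_K\le t\le t_K+\tau_0$ with $\Phi_t\le\delta$, where $\delta$ is small in terms of $m_0,J,\lambda$. For a standard Gaussian $Z$ and an event $\mathcal A$, Hölder's inequality gives $\langle|Z|\mathbf 1_{\mathcal A}\rangle\le3^{1/4}\Pr(\mathcal A)^{3/4}$. By (10),
$$\|\zeta_t\|\le\|\zeta_{t_K}\|+2\sqrt\alpha+\|\Pi(\sigma_t-\sigma_{t_K})\|\le3\Phi_t^{3/4}+O(T). \tag{21}$$
For small $\delta$, the noise thus accounts for at most $m_0\Phi_t+O(T^2)$ of the growth of $Q$. Since $|m_t-m_{t_K}|\le2\delta$, summing (20) gives
$$m_t\ge m_{t_K}+m_0\Phi_t/2-O(T^2). \tag{22}$$

Counting all flips shows that $C_{s0}\ge1-(m_*-m_0)-2\delta-o(1)\ge m_0/2$ for $s\le t$. By (9), the retarded term is at most
$$\alpha A_t\le2\sqrt\alpha\,\|\zeta_t\|/m_0\le kT/m_0.$$
By (18) at time $t_K$,
$$\Pr(\sigma_t=-1,\ \zeta_t\ge0)\ge(1-m_*)/4-\delta-o(1)\ge c.$$
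Together with (16) and (22), these bounds give
$$\varphi_t\ge c\,\frac{TK}{k\tau_0}\,e^{\beta m_0\Phi_t},$$
with $c$ independent of $K$. Summing over intervals of $\Phi$ of length $T$ shows that $\Phi$ reaches $\delta/2$ within $c_2k\tau_0/K$ steps. This is less than $\tau_0$ for large $K$.

Finally, $\Phi$ cannot jump over $[\delta/2,\delta]$. A flip has exponentially small conditional probability unless $|\zeta_t|\ge(J-m_*)/3$. So (21) and Chebyshev's inequality give $\varphi_t=O(\delta^{3/2})+o(1)\le\delta/2$. By (22), the lemma holds with $m_{**}=m_*+m_0\delta/4$. ∎

## 4. Results

We start with a fixed number of patterns. For odd $p$, the symmetric mixture $\operatorname{sgn}\sum_\mu\xi_i^\mu$ has asymptotic overlap
$$r_p=2^{1-p}\binom{p-1}{(p-1)/2}$$
with each pattern [8]. Thus $r_3=1/2$, and $r_p\to0$ as $p\to\infty$.

**Theorem 1.** *Fix $p$ and $0<m_0<J<1$. Let $T\to0$ with $T\ln N\to\lambda\in(0,\infty]$. For every $\delta>0$ the following hold w.h.p.*

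*(a) If $\lambda>4(J-m_0)$, then $|m^1(t)-\bar m_t|\le\delta$ for all $t\le e^N$. In particular, the cued pattern is retrieved.*

*(b) If $\lambda<4(J-m_0)$, $p\ge3$ is odd and $J\le1/(2^p+1)$, then $m^1(t)\le r_p+\delta$ for all $t\le e^N$. Moreover, for every $\mu$,*
$$|m^\mu(t)-r_p\operatorname{sgn}m^\mu(0)|\le\delta\qquad\text{for }e^{2(J-m_0)/T}\le t\le e^N.$$

*Proof.* We first record a trapping property. Let $\sigma^*$ be a configuration with $\sigma_i^*\,x\cdot\mathbf m(\sigma^*)\ge J+c$ for every unit $i$, where $x$ is the sublattice of $i$. Suppose the state differs from $\sigma^*$ on at most $\eta N$ units, with $\eta$ small and fixed. At the next step, each unit disagrees with $\sigma^*$ independently, with probability at most $e^{-c\beta}$. More than $\eta N$ units disagree with probability at most $2^Ne^{-c\beta\eta N}\le e^{-2N}$. So w.h.p. the neighbourhood is not left for $e^N$ steps. This applies to the cued pattern because $J<1$, and to the mixture in (b) because $J<r_p$.

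(a) Let $\bar z(t)$ have all its components equal to $2^{-p}(1-\bar m_t)$. Put $X_t=|z(t)-\bar z(t)|$, in the Euclidean norm, and stop if $X_t>T^2$. W.h.p. $X_0$ and all $|\pi_x-2^{1-p}|$ are at most $\beta N^{-1/2}$. By Doob's inequality so is $|M_t|$ up to time $n+2$, since its total variance is $O(1/N)$.

For $t<n$ we have $b_x(\bar z(t))=-2^{-p}W(\bar m_t)[1+O(\beta^2N^{-1/2})]$. The second bound in (5) holds on the segment from $\bar z(t)$ to $z(t)$, with $w=(1+o(1))W(\bar m_t)$. So (3) applies with $X=O(\beta^2N^{-1/2})$, and
$$X_t\le N^{-1/2}e^{2\beta\Delta+o(\beta)}\qquad(t<n).$$
Each of the next three steps costs at most a further factor $O(\beta)$. Since $\lambda>4\Delta$, $X_t$ is exponentially small up to time $n+2$, and the stop does not occur. The trapping property then applies to the cued pattern.

(b) By Lemma 2, $H(t_3)>J+KT$. Hence $z_a(t_3+1)\le e^{-2K}+o(1)$ and
$$\mathbf m(t_3+1)=m_*e_1+y_\infty a+O(e^{-2K})+o(1).$$
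Every $a\cdot x$ is odd. For large $K$, (11) therefore gives, on every sublattice,
$$\operatorname{sgn}(a\cdot x)\;x\cdot\mathbf m(t_3+1)\ge y_\infty-m_*-O(e^{-2K})-o(1)\ge J+c.$$
At time $t_3+2$, all but $o(N)$ units are thus equal to $\operatorname{sgn}(a\cdot x)$. This is the mixture, and the trapping property applies. At earlier times, Lemmas 1 and 2 give $m^1\le m_*+y_\infty+o(1)<2^{2-p}\le r_p$. ∎

With three patterns, part (b) covers all $0<m_0<J\le1/9$. The same cue is retrieved in a single step if the self-interaction is removed.

Consider next the extensive load. Let $m_t^{(\ell)}$ be the overlap given by (6) and (7) with memory length $\ell$.

**Theorem 2.** *Fix $0<m_0<J<1$. Let $T\to0$, with $\alpha>0$ such that $k=2\sqrt\alpha/T$ is bounded and $T\ln(1/\alpha)\to\lambda\in[0,\infty]$.*

*(a) If $\lambda>4(J-m_0)$, then $\sup_t|m_t^{(\ell)}-\bar m_t|\to0$ for both $\ell=0$ and $\ell=\infty$.*

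*(b) If $\lambda<4(J-m_0)$, fix a level $\hat m>m_*=m_0+\lambda/4$ close enough to $m_*$. Let $\tau^{(\ell)}$ and $\bar\tau$ be the first times at which $m_t^{(\ell)}$ and $\bar m_t$ reach $\hat m$. Then $\bar\tau\sim\tau_0$ and*
$$\frac{\tau^{(\infty)}}{\bar\tau}=e^{-k^2/2}-k\int_k^\infty e^{-u^2/2}\,du+o(k). \tag{23}$$
*For every memory length $\ell=o(\sqrt\alpha\,e^{2(J-m_0)/T})$, including $\ell=0$,*
$$\frac{\tau^{(\ell)}}{\bar\tau}\ge e^{-k^2/2}+o(k),\qquad\liminf_{T\to0}\ \sup_t|m_t^{(\infty)}-m_t^{(\ell)}|\ge\hat m-m_*>0. \tag{24}$$

*Proof.* (a) Put $X_t=T|m_t-\bar m_t|+\sqrt\alpha A_t$, and suppose inductively that $X_s\le T^4$ for $s<t\le n+2$. By (9), the noise and the retarded term have the effect
$$m_{s+1}=m_s+W(m_s)+O\big(\beta\sqrt\alpha A_s\,g(m_s-J)\big).$$
Also $G_{ts}\le2\langle g'(h_s)\rangle\le4\beta\varphi_s$, where $\varphi_s$ is the flip probability. For $s<n$ we have $\varphi_s=(1+o(1))W(\bar m_s)/2$.

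These bounds, together with (8) and the bound on $W'$, give the hypothesis of (3) with $X=\sqrt\alpha$. Each of the next three steps costs a factor $O(\beta)$. Hence $X_t\le\sqrt\alpha\,e^{2\beta\Delta+o(\beta)}$ for $t\le n+2$. This is exponentially small, which closes the induction.

Now suppose $1-m_t\le T$. For $\ell=\infty$, (10) gives $\|\zeta_t\|\le\sqrt\alpha+\sqrt{1-m_t^2}=O(\sqrt T)$, and by (9) the retarded term has norm $O(\sqrt\alpha)$. Both bounds are trivial for $\ell=0$. The Gaussian tail bound and Chebyshev's inequality give $1-m_{t+1}=O(e^{-c\beta}+\alpha)\le T$. So $1-m_t\le T$ for all $t\ge n+2$.

(b) Take $\hat m\in(m_*,m_{**})$ and put $\Theta(m)=\int_{m_0}^mdm'/W(m')$. In the variable $u=k\Gamma(m)$, (16) reads
$$d\Theta=(1+O(T))\,k\tau_0\,\frac{du}{u^2}.$$
Since $W'/W=O(\beta)$, each step of (2) below $\hat m$ increases $\Theta$ by $1+O(\beta W)$. Thus $\bar\tau=\Theta(\hat m)+O(\beta)\sim\tau_0$. In the same way, (17) gives, for $t<t_K$,
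$$1=[\Theta(m_{t+1})-\Theta(m_t)]\,[e^{-v_t^2/2}+O(Tu_t^2)]+O(\beta q_t).$$
Sum over $t$, using Lemma 3 and $\beta=o(k\tau_0)$. This yields
$$\Theta(m_{t_K})-t_K=k\tau_0\Big[\int_k^K\frac{1-e^{-v(u)^2/2}}{u^2}\,du+o(1)\Big],$$
where $v(u)=u$ for the exact dynamics and $v(u)=k$ for the truncated one. Also $\Theta(\hat m)-\Theta(m_{t_K})=(1+o(1))k\tau_0/K$. Therefore
$$\frac{t_K}{\bar\tau}=1-k\int_k^\infty\frac{1-e^{-v(u)^2/2}}{u^2}\,du+O(k/K)+o(k), \tag{25}$$
with an absolute constant in $O(k/K)$.

In both cases $\tau^{(\ell)}\ge t_K$. For $\ell=\infty$, Lemma 4 also gives $\tau^{(\infty)}\le t_K+c_2k\tau_0/K$. Let $K\to\infty$ after $T\to0$. Evaluating the integral in (25) gives (23) and the first part of (24).

Since $k$ is bounded, $\int_k^\infty e^{-u^2/2}du\ge c$. For large fixed $K$, the time $\tau^{(\infty)}$ therefore precedes the time $t_K$ of the truncated dynamics. At time $\tau^{(\infty)}$ the exact overlap is at least $\hat m$, while the truncated overlap is at most $m_*+o(1)$. ∎

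When $k\to0$ in part (b), (23) becomes
$$1-\frac{\tau^{(\infty)}}{\bar\tau}\sim\frac{\sqrt{2\pi\alpha}}{T}.$$
By (24), the truncated dynamics misses this shortening of the lifetime.

The test case of [4], with $T=0.08$ and $\alpha=0.003$, has $k\approx1.37$. The leading terms of (23) and (24) are then about $0.098$ and $0.39$, a factor of four apart. These numbers only evaluate the asymptotic formulas; we claim no error bound at that temperature.

## 5. Summary and conclusions

We have shown that the melting of a frozen-in fixed point amplifies the crosstalk, and we have located the load at which this matters. On the exponential scale it is $e^{-4(J-m_0)/T}$, the inverse square of the zero-load lifetime.

For finitely many patterns, the conclusion of [4] that melting yields retrieval holds when $N$ is large enough. Theorem 1 shows that, for odd $p\ge3$ and $J\le1/(2^p+1)$, the required size grows exponentially in $1/T$, with sharp exponent $4(J-m_0)$. At any smaller positive exponent the network ends in a mixture whose signs are those of its microscopic initial overlaps.

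At extensive load $\alpha=O(T^2)$, Theorem 2 justifies the alternative procedure below the same threshold. Above it, no truncation of the response to subexponentially many steps is uniformly accurate. Equation (19) explains why the response nevertheless looks negligible, as was observed in [4]. During the creep each entry $G_{ts}$ is exponentially small, but it decays by at most a constant factor as $t$ increases, and the row sums are not small.

We have not treated the critical case $\lambda=4(J-m_0)$ or negative self-interactions. The final state above the critical load also remains open for even $p$, for $J>1/(2^p+1)$, and at extensive load.

## References

[1] Little W A 1974 *Math. Biosci.* **19** 101

[2] Fontanari J F and Köberle R 1987 *Phys. Rev. A* **36** 2475; 1988 *J. Phys. France* **49** 13

[3] Fontanari J F 1988 PhD Thesis, University of São Paulo (as reported in [4])

[4] Metz F L and Theumann W K 2008 Instability of frozen-in states in synchronous Hebbian neural networks, arXiv:0805.1839

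[5] Coolen A C C 2001 Statistical mechanics of recurrent neural networks II. Dynamics, in *Handbook of Biological Physics* vol 4 (Amsterdam: Elsevier) p 619

[6] Eissfeller H and Opper M 1992 *Phys. Rev. Lett.* **68** 2094

[7] Bollé D, Busquets Blanco J and Verbeiren T 2004 *J. Phys. A: Math. Gen.* **37** 1951

[8] Amit D J, Gutfreund H and Sompolinsky H 1985 *Phys. Rev. A* **32** 1007

[9] Gayrard V 2025 Mixed memories in Hopfield networks, arXiv:2504.04879

[10] Rooke S, Krotov D, Balasubramanian V and Wolpert D 2026 Stochastic thermodynamics of associative memory, arXiv:2601.01253

[11] Metz F L and Theumann W K 2009 Symmetric sequence processing in a recurrent neural network model with a synchronous dynamics, arXiv:0908.1547

[12] Castellanos A, Coolen A C C and Viana L 1998 Finite size effects in separable recurrent neural networks, arXiv:cond-mat/9803386
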